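\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The slowest possible ancestral degeneracy in strongly mixing sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, the largest mean number of ancestors that a sequential Monte Carlo algorithm with $N$ particles can retain after $T$ generations. The maximum is taken over all unbiased, equally weighted resampling schemes, which may use the positions and ancestry of the particles. The models are strongly mixing and uniformly non-degenerate. If fitness is not inherited, the answer is the order $1+N/T$ familiar from Kingman's coalescent. If fitness is inherited, uniformly in time, the answer is $1+N/(\log T)^2$, and it becomes $1+N/T+N\sigma^2/\log^2(2+\sigma^2T)$ when the resampling variance is limited to $\sigma^2+1/N$. Noisier resampling can therefore be far less degenerate. In the inherited case the longest mean time to a common ancestor is $\exp\{\Theta(\sqrt N)\}$, and for a non-atomic initial law, smoothing along ancestral paths can be made consistent if and only if $\log T=o(\sqrt N)$. Conditional sequential Monte Carlo admits no such gain: for every scheme, the stationary particle Gibbs sampler without backward sampling updates the initial state with probability at most $Ce^{-cT/N}$.
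\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) algorithms approximate a sequence of distributions by a population of $N$ particles which is repeatedly moved, weighted and resampled; see \citet{delmoral} and \citet{chopin} for background. Each resampling step leaves some particles childless, so fewer and fewer of the initial particles have living descendants. This \emph{ancestral degeneracy} limits the use of ancestral paths for smoothing, and it governs the mixing of the particle Gibbs sampler \citep{adh}.

For the schemes in common use, the accepted description of the genealogy is the coalescent of \citet{kingman} run at a speed of order $1/N$, which leaves of order $1+N/T$ ancestors after $T$ generations. \citet{jmr} bound the mean time to a common ancestor by $CN\log N$ for multinomial resampling with bounded potentials, and ask what happens for general schemes. The coalescent limit was introduced to SMC by \citet{kjjs20}. \citet{bjjk} reduce its hypotheses to a moment condition on family sizes, which they check for stochastic rounding schemes and for conditional SMC. They call a scheme \emph{valid} if it is unbiased and returns $N$ equally weighted offspring, and they ask for the longest horizon over which $N$ particles can smooth reliably. It later emerged that family sizes do not determine the law of the genealogy when fitness is inherited. \citet{kjjs24}, who credit this observation to Rubenthaler, recover the Kingman limit under a further condition which they verify for standard schemes. These results leave open whether a horizon of order $N$ is a feature of the familiar schemes or of resampling itself.

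In this paper we answer that question for strongly mixing, uniformly non-degenerate models. The answer depends on heredity. If fitness is not inherited, no valid scheme improves on the order $1+N/T$. If it is inherited, uniformly in time, then the best valid scheme retains of order
\[
1+\frac{N}{(\log T)^2}
\]
ancestors. Theorem~\ref{thm:main} interpolates between these two laws, with matching upper and lower bounds at every level of resampling noise. In the inherited case, and for a non-atomic initial law, it follows that ancestral paths can give consistent smoothing estimates exactly when $\log T=o(\sqrt N)$. Under a further condition on the potentials, the optimal order is attained by a stochastic rounding. The gain has a price: for every valid scheme, each surviving ancestor beyond the first costs at least order $T/N$ in the log-likelihood estimate, up to an additive constant. For the same reason, no choice of valid resampling lets particle Gibbs without backward sampling dispense with $N$ of order $T$. That order is known to suffice for multinomial resampling \citep{ldm,alv}.

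The construction is short. Split the initial particles into groups of size $m$, and call the descendants of a group an island. At each step toss one coin, and tilt all the selection probabilities by an amount $\theta$ towards or away from a given set of states. The tilt averages to zero, so the scheme is unbiased. When fitness is inherited, the tilt makes the prospects of every island fluctuate, which lowers its logarithmic growth rate by order $\theta^2$. Now give undersized islands the smaller tilt $\theta-m^{-1/2}$. They gain an advantage of order $\theta m^{-1/2}$ per step, against a variance of order $1/m$, and so they survive for a time exponential in $\theta\sqrt m$. The upper bound shows that no other mechanism does better.

That fluctuating fitness is penalised, and that it can sustain coexistence, are classical ideas in population biology \citep{gillespie,chesson}; see \citet{dean} for a review. Islands are also used in SMC \citep{verge}, although ours are only labels within one population. The upper bound uses size-biasing \citep{lpp,adh} and the eigenfunctions that appear in twisted particle filters \citep{wl}. The nearest precedent we know for our conclusion is an example of \citet{kjjs24}, in which multinomial resampling has a smaller one-step merger probability than stratified resampling.

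Our bounds are sharp in order, not in their constants. The schemes that attain them consult positions and island labels, and we do not decide whether a routine that sees only the current weights can do as well. They mark the limit of what resampling can achieve, and are not proposed as competitors to backward smoothing.

\section{Sequential Monte Carlo}

Let $\mu$ be a probability measure on a Polish space, $(K_t)_{t\ge1}$ a sequence of Markov kernels, and $(g_t)_{t\geq0}$ a sequence of positive potentials depending on the current state. Time runs forwards throughout. Put $Q_tf=K_t(g_tf)$. The marginal likelihood and the filter are
\[
Z_t=\mu(g_0Q_1\cdots Q_t1),\qquad \pi_t(f)=\mu(g_0Q_1\cdots Q_tf)/Z_t .
\]

\begin{algo}[Sequential Monte Carlo]\label{alg:smc}
Draw $X_0^{(1:N)}$ independently from $\mu$. For $t=0,1,\dots$:
\begin{enumerate}
\item set $w_t^{(i)}=g_t(X_t^{(i)})/\sum_jg_t(X_t^{(j)})$;
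\item draw parental indices $a_t^{(1:N)}\in\{1,\dots,N\}^N$ from the resampling scheme;
\item draw $X_{t+1}^{(i)}\sim K_{t+1}(X_t^{(a_t^{(i)})},\cdot)$, independently over $i$.
\end{enumerate}
\end{algo}

The estimators of $\pi_t$ and $Z_t$ are $\pi_t^N=\sum_iw_t^{(i)}\delta_{X_t^{(i)}}$ and $\hat Z_t=\prod_{s=0}^tN^{-1}\sum_ig_s(X_s^{(i)})$. Write $\nu_t^{(i)}$ for the number of offspring of particle $i$ at time $t$. Let $\F_t$ contain everything generated up to and including $X_t^{(1:N)}$, and let $\F_{t+1/2}$ also contain the resampling step at time $t$.

\begin{definition}\label{def:valid}
A resampling scheme specifies a conditional law for $a_t^{(1:N)}$ given $\F_t$, for each $t$. It is \emph{valid} if $\E[\nu_t^{(i)}\mid\F_t]=Nw_t^{(i)}$ for all $i$ and $t$. For $\sigma\in[0,1]$, the class $\mathcal R_N(\sigma)$ consists of the valid schemes for which
\[
\Var\Big[\frac1N\sum_{i=1}^N\nu_t^{(i)}f(X_t^{(i)})\Bigm|\F_t\Big]\le\sigma^2+\frac1N
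\]
for all $t$ and all measurable $f$ with $|f|\le1$.
\end{definition}

This is the notion of validity in \citet{bjjk}, with the scheme allowed to see the past and required to be unbiased given it. Multinomial, residual and stratified resampling belong to $\mathcal R_N(0)$. So does \emph{pivotal rounding}, which is recalled in Appendix~\ref{app:pivotal}. Every valid scheme belongs to $\mathcal R_N(1)$.

We work throughout under the usual strong mixing condition.

\medskip\noindent\textbf{(A1) Strong mixing.} There are $a\geq1$, $\varepsilon\in(0,1)$ and a probability measure $\lambda$ such that $1/a\le g_t\le a$ and $\varepsilon\lambda\le K_t(x,\cdot)\le\lambda/\varepsilon$ for all $t$ and $x$.
\medskip

Under (A1), any scheme in $\mathcal R_N(\sigma)$ estimates the filter with mean square error $O(\sigma^2+1/N)$, uniformly in time (Lemma~\ref{lem:filter}). Define the \emph{reproductive value} $r_t$, and with it $\bar g_t$, $h_t$ and $\eta_t$, by
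\[
r_t=\lim_{T\to\infty}\frac{Z_t}{Z_T}Q_{t+1}\cdots Q_T1,\qquad
\bar g_t=\frac{Z_{t-1}}{Z_t}g_t,\qquad h_t=\bar g_tr_t,\qquad \eta_t=r_t\pi_t,
\]
where $Z_{-1}=1$. In a hidden Markov model, $\eta_t$ is the law of the state at time $t$ given all the data. Put $b=a^2/\varepsilon^2$ and $\rho=(1-\varepsilon^2)^{1/2}$. The following standard facts are proved in Appendix~\ref{app:model}. The limit exists, $\eta_t$ is a probability measure, and $r_t,\bar g_t,h_t$ take values in $[1/b,b]$. The kernel $P_t(x,dx')=K_t(x,dx')h_t(x')/r_{t-1}(x)$ is Markov, and
\begin{equation}\label{eq:basic}
K_th_t=r_{t-1},\qquad\eta_{t-1}P_t=\eta_t,\qquad\osc(P_tf)\le\rho^2\osc(f),
\end{equation}
where $\osc(f)=\sup f-\inf f$.

\medskip\noindent\textbf{(A2) Non-degeneracy.} There is $v>0$ such that $\Var_\lambda(h_t)\ge v$ for all $t\ge1$.

\medskip\noindent\textbf{(A3) Heredity.} There are $\beta>0$ and disjoint measurable sets $B_t,B_t'$ such that
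\[
\beta_t:=\eta_t(B_t)\pi_t(B_t')-\eta_t(B_t')\pi_t(B_t)
\]
satisfies $|\beta_t|\ge\beta$ for all $t\geq1$.
\medskip

Condition (A2) excludes constant potentials, for which no lineage need ever be lost. If $B_t'$ is the complement of $B_t$ then $\beta_t=\eta_t(B_t)-\pi_t(B_t)$, so (A3) asks that later data be informative about the current state. At the opposite extreme, we say that \emph{fitness is not inherited} if $K_tg_t$ is $\lambda$-almost everywhere constant for each $t\ge1$. Examples are given in Corollary~\ref{cor:dichotomy} and Remark~\ref{rem:example}.

The letters $c$ and $C$ denote positive constants which depend only on the constants in the assumptions in force, and which may change from line to line.

\section{A sharp law for the number of ancestors}

Let $L_T$ be the number of initial particles with a descendant at time $T$, and put
\[
R(N,T,\sigma)=1+\frac NT+\frac{N\sigma^2}{\log^2(2+\sigma^2T)} .
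\]

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $N\ge2$, $T\ge1$ and $\sigma\in[0,1]$.
\begin{enumerate}
\item[(i)] Every scheme in $\mathcal R_N(\sigma)$ satisfies $\E[L_T]\le CR(N,T,\sigma)$. Moreover, for all $k\ge1$,
\begin{equation}\label{eq:tail}
\Prob[L_T>k]\le3\exp\Big\{-c\,\frac{Tk}N\,e^{-C\sigma\sqrt{N/k}}\Big\}.
\end{equation}
\item[(ii)] If (A3) holds, some scheme in $\mathcal R_N(\sigma)$, which may depend on $T$, satisfies $\E[L_T]\ge cR(N,T,\sigma)$.
\item[(iii)] If fitness is not inherited, every valid scheme satisfies the bounds in (i) with $\sigma=0$, and pivotal rounding satisfies $\E[L_T]\ge c(1+N/T)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
We bias the law of the system by its total reproductive value. Under the biased law the share of each family is a martingale, whatever the scheme (Lemma~\ref{lem:mart}). Mutation gives this martingale fluctuations which resampling cannot undo (Lemma~\ref{lem:convex}), so small families die. A second moment bound carries this back to the original law (Lemma~\ref{lem:extinct}), and counting families gives the upper bounds (Lemma~\ref{lem:count}). The lower bounds are proved in Sections~\ref{sec:scheme} and~\ref{sec:proof}.
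\end{proof}

For time-homogeneous models the cases (ii) and (iii) are exhaustive, as is checked in Appendix~\ref{app:model}.

\begin{corollary}\label{cor:dichotomy}
Let $K_t=K$ and $g_t=g$ satisfy (A1), with $g$ not $\lambda$-almost everywhere constant. Uniformly in $N,T\ge2$, with constants depending on the model,
\[
\sup_{\text{valid schemes}}\E[L_T]\asymp
\begin{cases}
1+N/T&\text{if $Kg$ is $\lambda$-almost everywhere constant,}\\
1+N/(\log T)^2&\text{otherwise.}
\end{cases}
\]
\end{corollary}

A \emph{clan} $I$ consists of the descendants of a fixed set of initial particles, and a \emph{family} is the clan of one particle. Let $I_t$ be the set of indices of its members at time $t$, and define
\[
S_t^I=\frac{\hat Z_t}{Z_t}\sum_{i\in I_t}w_t^{(i)}r_t(X_t^{(i)}),\qquad
S_{t+1/2}^I=\frac{\hat Z_t}{Z_t}\sum_{i\in I_t}\frac{\nu_t^{(i)}}Nr_t(X_t^{(i)}).
\]
Write $S_t$ when $I$ is the whole population, and call $y_t=S_t^I/S_t$ the \emph{share} of the clan. At integer times,
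\begin{equation}\label{eq:share}
S^I_{t+1}=\frac{\hat Z_t}{Z_t}\,\frac1N\sum_{i\in I_{t+1}}h_{t+1}(X_{t+1}^{(i)}),\qquad
y_t=\frac{\sum_{i\in I_t}h_t(X_t^{(i)})}{\sum_{i=1}^Nh_t(X_t^{(i)})}.
\end{equation}

\begin{lemma}\label{lem:mart}
For every valid scheme, $S^I$ is a martingale indexed by $t=0,\frac12,1,\dots$, and $\E[S_0]=1$. Let $\Prob^*$ have density $S_t$ with respect to $\Prob$ on $\F_t$. Then $y$ is a $\Prob^*$-martingale. If the scheme is in $\mathcal R_N(\sigma)$, then for integers $t,\ell\geq0$ and $H\in\F_{t+\ell}$,
\begin{equation}\label{eq:transfer}
\Prob[H\mid\F_t]\ge c\,e^{-C(\sigma^2+1/N)\ell}\,\Prob^*[H\mid\F_t]^2 .
\end{equation}
If fitness is not inherited, \eqref{eq:transfer} holds with $\sigma=0$ for every valid scheme.
\end{lemma}

\begin{proof}
The martingale property over a resampling step is validity. Over a mutation step it follows from \eqref{eq:share} and $K_{t+1}h_{t+1}=r_t$. Also $\E[S_0]=\mu(h_0)=1$. Since $yS=S^I$, the share is a $\Prob^*$-martingale.

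The resampling step contributes at most $b^4(\sigma^2+1/N)$ to the conditional variance of $S_{t+1}/S_t$, and the mutation step at most $b^4/N$. Hence
\[
\E[(S_{t+\ell}/S_t)^2\mid\F_t]\le e^{C(\sigma^2+1/N)\ell},
\]
and \eqref{eq:transfer} follows from the Cauchy--Schwarz inequality. If fitness is not inherited then $r_t=1$ $\lambda$-almost everywhere for $t\ge1$, so $S_{t+1/2}=S_t$ almost surely. The step at $t=0$ costs a bounded factor, because $S_1/S_0\le b^2$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $u\in(0,1]$ and $\phi(z)=e^{-u\sqrt z}$. For every valid scheme, on the event $\{0<y_{t+1/2}\le3/4\}$,
\[
\E^*[\phi(Ny_{t+1})\mid\F_{t+1/2}]\ge(1+cu^2)\,\phi(Ny_{t+1/2}).
\]
\end{lemma}

\begin{proof}
Condition on $\F_{t+1/2}$, and write $n=Ny_{t+1/2}$ and $n'=Ny_{t+1}$. Note that $b^{-2}\le n\le b^2|I_{t+1}|$. Under $\Prob$, the variables $H_i=h_{t+1}(X_{t+1}^{(i)})$ are independent, lie in $[1/b,b]$, and have variance at least $\varepsilon v$. We have
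\[
n'-n=\frac{ND}{\sum_iH_i},\qquad D=\sum_{i=1}^N\big(\one_{\{i\in I_{t+1}\}}-y_{t+1/2}\big)H_i .
\]
The variable $D$ is centred, with $\Var D\ge\varepsilon v|I_{t+1}|/16\ge c\max(n,1)$. Therefore
\[
\E[D^4]\le3(\Var D)^2+b^2\Var D\le C(\Var D)^2 .
\]
By the Paley--Zygmund inequality there is a constant $c_0\in(0,1/b)$ such that $|n'-n|\ge c_0\sqrt n$ with probability at least $c$. The same is true under $\Prob^*$, whose conditional density is at least $b^{-2}$.

Since $\phi''(z)\ge u^2\phi(z)/(4z)$, we have $\phi''(z)\ge cu^2\phi(n)/n$ for $0<z\le n+c_0\sqrt n$. The convex function $\phi(n')-\phi(n)-\phi'(n)(n'-n)$ of $n'$ is thus non-negative, and is at least $cu^2\phi(n)$ when $|n'-n|\ge c_0\sqrt n$. Take expectations under $\Prob^*$, where $n'$ has mean $n$.
\end{proof}

\begin{lemma}\label{lem:extinct}
Let $1\le m\le N/2$. On $\{Ny_t\le m\}$, the conditional probability given $\F_t$ that the clan is extinct at time $t+\lceil Cm\rceil$ is at least $c$ under $\Prob^*$. If \eqref{eq:transfer} holds, it is at least $ce^{-C\sigma\sqrt m}$ under $\Prob$.
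\end{lemma}

\begin{proof}
Fix $u\in[m^{-1/2},1]$ and let $F(y)=\{\phi(Ny)-\phi(3N/4)\}_+$. This function is convex, with values in $[0,1]$. With $c$ as in Lemma~\ref{lem:convex},
\[
\E^*[F(y_{s+1})\mid\F_{s+1/2}]\ge(1+cu^2)F(y_{s+1/2})-cu^2\one_{\{y_{s+1/2}=0\}} .
\]
Indeed, the lemma gives this when $0<y_{s+1/2}\le3/4$, and the other two cases are immediate. Put $f_s=\E^*[F(y_s)\mid\F_t]$ and $p=\Prob^*[y_{t+\ell}=0\mid\F_t]$. Applying Jensen's inequality to the resampling step, we obtain
\[
f_{s+1}-p\ge(1+cu^2)(f_s-p),\qquad t\le s<t+\ell .
\]
Hence $p\ge F(y_t)-(1+cu^2)^{-\ell}$. Since $u\sqrt N\ge1$ and $m\le N/2$,
\[
F(y_t)\ge e^{-u\sqrt m}\big(1-e^{-(\sqrt{3/4}-\sqrt{1/2})}\big)\ge\tfrac18e^{-u\sqrt m}.
\]
Take $\ell=\lceil C\sqrt m/u\rceil\le\lceil Cm\rceil$ with $C$ large. As $u\sqrt m\geq1$, this gives $p\ge e^{-u\sqrt m}/16$. The choice $u=m^{-1/2}$ proves the first claim. For the second, choose $u=\max(\sigma,m^{-1/2})$. Then $(\sigma^2+1/N)\ell\le Cu\sqrt m\le C(1+\sigma\sqrt m)$, and \eqref{eq:transfer} applies.
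\end{proof}

\begin{lemma}\label{lem:count}
For $k\geq1$ let $\mathsf T_k=\inf\{t:L_t\le k\}$. If \eqref{eq:transfer} holds, then $\E[\mathsf T_k]\le C(N/k)e^{C\sigma\sqrt{N/k}}$ and \eqref{eq:tail} holds. Under $\Prob^*$, both bounds hold with $\sigma=0$ for every valid scheme.
\end{lemma}

\begin{proof}
We may assume $k<N$. Suppose that $L_t=n>k$. The $\lceil n/2\rceil$ living families with the smallest shares all have $Ny_t\le m$, where $m=N/(\lfloor n/2\rfloor+1)$. Here $1\le m\le\min(N/2,2N/n)$. By Lemma~\ref{lem:extinct}, each of them is extinct at time $t'=t+\lceil Cm\rceil$ with conditional probability at least $q=ce^{-C\sigma\sqrt{N/k}}$. Consequently
\[
\E\Big[\frac1{L_{t'}+k}-\frac1{L_t+k}\Bigm|\F_t\Big]\ge\frac{\E[n-L_{t'}\mid\F_t]}{4n^2}\ge\frac q{8n}\ge\frac{cq}N(t'-t).
\]
Repeat the argument from $t'$ until at most $k$ families remain, and sum. Since $1/(L+k)\le1/k$, the expected time taken is at most $CN/(kq)$, from any starting time and history. By Markov's inequality, each block of $\lceil eCN/(kq)\rceil$ generations ends with more than $k$ families with conditional probability at most $1/e$. This gives \eqref{eq:tail}. Under $\Prob^*$ the same proof applies with $q=c$.
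\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
It remains to integrate \eqref{eq:tail}. Put $z=\sigma^2T$ and $k_0=C_0R(N,T,\sigma)$. If $C_0$ is large, then $e^{-C\sigma\sqrt{N/k}}\ge(2+z)^{-1/2}$ for $k\ge k_0$. Thus
\[
\E[L_T]\le k_0+C\frac NT\sqrt{2+z}\le k_0+C\frac NT\Big\{1+\frac z{\log^2(2+z)}\Big\}\le CR(N,T,\sigma).
\]
In case (iii), use the last statement of Lemma~\ref{lem:mart}.
\end{proof}

\subsection{A scheme that shelters small islands}\label{sec:scheme}

We first account for the term $N/T$.

\begin{lemma}\label{lem:plain}
Under (A1), pivotal rounding of $Nw_t^{(1:N)}$ gives $\E[L_T]\ge c(1+N/T)$.
\end{lemma}

\begin{proof}
Since $L_T\ge1$, we may assume $T\le N$. Let $I$ be a family. Offspring counts are negatively correlated (Lemma~\ref{lem:pivotal}) and mutations are independent. Hence, given $\F_t$, the variables $S_{t+1}^I$ and $S_{t+1}-S_{t+1}^I$ have non-positive covariance, and
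\[
\Var[S_{t+1}^I\mid\F_t]\le C(\hat Z_t/Z_t)^2|I_t|/N^2\le CS_t^IS_t/N .
\]
It follows that $\E[S_{t+1}^IS_{t+1}]\le(1+C/N)\E[S_t^IS_t]$, so $\E[S_t^IS_t]\le C/N$ for $t\le N$. Summing the variances gives $\E[(S_T^I)^2]\le CT/N^2$, while $\E[S_T^I]=1/N$. By the Cauchy--Schwarz inequality, $\Prob[S_T^I>0]\ge c/T$.
\end{proof}

The main construction has three parameters: a number of islands $k$, an amplitude $\theta\in(0,1/2]$, and a tolerance $\alpha\in(0,1/4]$. Put
\[
m=N/k,\qquad\delta=m^{-1/2},
\]
and suppose that $\delta\le\theta$. Split the initial particles into $k$ fixed groups whose sizes differ by at most one. Their clans $I^1,\dots,I^k$ are the \emph{islands}. Let $p_t^j=\sum_{i\in I_t^j}w_t^{(i)}$ be the weight of island $j$, and set $B_0=B_0'=\emptyset$.

\begin{algo}[Sheltered resampling at time $t$]\label{alg:shelter}\mbox{}
\begin{enumerate}
\item Call island $j$ \emph{sheltered} if $kp_t^j<1-\alpha$. Put $\theta_i=\theta-\delta$ if particle $i$ is in a sheltered island, and $\theta_i=\theta$ otherwise.
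\item Put $\tilde\pi=\sum_i(\theta_i/\theta)w_t^{(i)}\delta_{X_t^{(i)}}$ and $\psi=\tilde\pi(B_t')\one_{B_t}-\tilde\pi(B_t)\one_{B_t'}$.
\item Draw one fair sign $\xi_t\in\{-1,1\}$ and put $W^{(i)}=Nw_t^{(i)}\{1+\xi_t\theta_i\psi(X_t^{(i)})\}$.
\item Obtain $\nu_t^{(1:N)}$ by pivotal rounding of $W^{(1:N)}$, and list the offspring in uniformly random order.
\end{enumerate}
\end{algo}

The $W^{(i)}$ sum to $N$ because $\tilde\pi(\psi)=0$, and the scheme is valid because the sign is fair. The sign contributes at most $\theta^2$ to the variance in Definition~\ref{def:valid}, and the rounding at most $1/(2N)$. So the scheme belongs to $\mathcal R_N(\theta)$. It costs $O(N)$ per step. It needs the sets $B_t,B_t'$, but neither $r_t$ nor the sign of $\beta_t$.

\begin{proposition}\label{prop:survive}
Assume (A1) and (A3), and fix $\alpha\in(0,1/4]$. There are constants $\omega\in(0,1/2]$ and $c',C'>0$, depending only on $\alpha,a,\varepsilon,\beta$, with the following property. If $\theta\le\omega^3$ and $\delta\le\omega\theta$, then under Algorithm~\ref{alg:shelter}, for every island $j$ and every $T$,
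\[
\Prob\big[kp_t^j\ge1-2\alpha\text{ for all }t\le T\big]\ge1-C'(1+\theta^2T)e^{-c'\theta\sqrt m}.
\]
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Lemma~\ref{lem:plain} gives (iii) and the first two terms of $R$. For the third, take $\alpha=1/4$, $\theta=\omega^3\sigma$ and
\[
k=\Big\lfloor\frac{N\theta^2}{C_1\log^2(2+\sigma^2T)}\Big\rfloor ,
\]
with $C_1$ a large constant. If $k=0$, the third term is bounded and there is nothing to prove. Otherwise $\theta\sqrt m\ge\sqrt{C_1}\log(2+\sigma^2T)$. Proposition~\ref{prop:survive} then applies, and each island survives to time $T$ with probability at least $1/2$. Hence $\E[L_T]\ge k/2$. The better of the two schemes satisfies (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:survive}}\label{sec:proof}

The advantage of a sheltered island is only of order $\theta\delta$. We must therefore compare its composition with that of the population to precision $\delta$, although the signs move both by order $\theta$. We use a seminorm which every possible tilt contracts. Define deterministic classes of functions by
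\[
\mathcal C_t^0=\Big\{\one_{B_t},\ \one_{B_t'},\ \frac{\one_{B_t}}{br_t},\ \frac{\one_{B_t'}}{br_t},\ \frac1{br_t},\ \frac1{bh_t}\Big\},\qquad
\mathcal C_t^{d+1}=\big\{\tilde f,\ \one_{B_t}\tilde f,\ \one_{B_t'}\tilde f:f\in\mathcal C_{t+1}^d\big\},
\]
where $\tilde f=P_{t+1}f-\inf P_{t+1}f$. By \eqref{eq:basic}, $\mathcal C_t^d$ consists of at most $6\cdot3^d$ functions with values in $[0,\rho^{2d}]$. For a signed measure $D$, put
\[
\|D\|_t=\sup_{d\ge0}\ \rho^{-d}\max_{f\in\mathcal C_t^d}|D(f)| .
\]
This is at most the total variation norm of $D$.

\begin{lemma}\label{lem:contract}
Let $\varphi=z\one_{B_t}+z'\one_{B_t'}$ with $|z|,|z'|\le\theta$, where $0\le\theta\le1/2$, and put $\Psi\eta=(1+\varphi)\eta/\{1+\eta(\varphi)\}$. For any probability measures $\eta,\eta'$,
\[
\|(\Psi\eta-\Psi\eta')P_{t+1}\|_{t+1}\le\rho\,\frac{1+4\theta}{1-\theta}\,\|\eta-\eta'\|_t .
\]
\end{lemma}

\begin{proof}
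Let $D=\eta-\eta'$, $f\in\mathcal C_{t+1}^d$ and $s=(\Psi\eta')(\tilde f)\in[0,\rho^{2d+2}]$. Then
\[
(\Psi\eta-\Psi\eta')(P_{t+1}f)=\frac{D\{(1+\varphi)(\tilde f-s)\}}{1+\eta(\varphi)}
=\frac{D(\tilde f)+zD(\one_{B_t}\tilde f)+z'D(\one_{B_t'}\tilde f)-sD(\varphi)}{1+\eta(\varphi)} .
\]
The last numerator is at most $(1+4\theta)\rho^{d+1}\|D\|_t$ in absolute value.
\end{proof}

Let $I^0$ denote the whole population. For $0\le j\le k$, write $y_t^j$ for the share of $I^j$, and put
\[
\Gamma_t^j=\sum_{i\in I_t^j}h_t(X_t^{(i)})\,\delta_{X_t^{(i)}},\qquad\eta_t^j=\Gamma_t^j/\Gamma_t^j(1).
\]
The mean of $\Gamma_0^j$ is $\bar\Gamma_0^j=|I_0^j|\eta_0$, and the conditional mean of $\Gamma_{t+1}^j$ given $\F_t$ and $\xi_t$ is
\begin{equation}\label{eq:mean}
\bar\Gamma_{t+1}^j=\sum_{i\in I_t^j}W^{(i)}r_t(X_t^{(i)})P_{t+1}(X_t^{(i)},\cdot).
\end{equation}
We measure the sampling error by
\[
\zeta_t^j=\frac{\Gamma_t^j(1)}{\bar\Gamma_t^j(1)}-1,\qquad U_t^j=|\zeta_t^j|+\frac{\|\Gamma_t^j-\bar\Gamma_t^j\|_t}{\bar\Gamma_t^j(1)},
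\]
with $U_t^j=1$ if the island was already extinct at time $t-1$. If $U_t^j\le1/2$ then
\begin{equation}\label{eq:normalise}
\|\eta_t^j-\bar\Gamma_t^j/\bar\Gamma_t^j(1)\|_t\le2U_t^j .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $m\ge2$. If $j=0$, or on the event $\{kp_t^j\ge1/2\}$, we have for all real $z$
\[
\E[e^{z\zeta_{t+1}^j}\mid\F_t,\xi_t]\le e^{Cz^2\delta^2},\qquad
\Prob[U_{t+1}^j>|z|\delta\mid\F_t,\xi_t]\le Ce^{-cz^2}.
\]
The same bounds hold unconditionally for $\zeta_0^j$ and $U_0^j$.
\end{lemma}

\begin{proof}
The clan has $n\ge m/(2a^2)$ members, each with at most $C$ offspring, and $\bar\Gamma_{t+1}^j(1)\ge cn$. Let $f$ take values in $[0,s]$. Then $(\Gamma_{t+1}^j-\bar\Gamma_{t+1}^j)(f)$ is the sum of the rounding error
\[
\sum_{i\in I_t^j}(\nu_t^{(i)}-W^{(i)})\,r_t(X_t^{(i)})P_{t+1}f(X_t^{(i)})
\]
and at most $Cn$ terms which, given $\F_{t+1/2}$, are independent, centred and bounded by $bs$. By Hoeffding's lemma and Lemma~\ref{lem:pivotal}, its ratio to $\bar\Gamma_{t+1}^j(1)$ has moment generating function at most $\exp(Cz^2s^2\delta^2)$. The choice $f=1$ gives the first bound. A union bound gives $C\sum_{d\ge0}3^d\exp(-cz^2\rho^{-2d})$ for the second probability, and this is at most $Ce^{-cz^2}$ when $|z|\ge1$. At time $0$ there is no rounding error.
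\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:survive}]
In this proof $c$, $C$ and the constants in $O(\cdot)$ do not depend on $\omega$ or $\alpha$. We take $\omega$ small enough to meet the finitely many requirements below.

For $1\le l\le k$, let $\tau_l$ be the first time at which $U_t^l>\omega$ or $kp_t^l<1-2\alpha$. We say that island $l$ \emph{fails} at that time. Let $\tau_0$ be the first time at which $U_t^0>\omega$. Let $\tau_*$ be the earlier of $\tau_0$ and the first time by which more than $\omega k$ islands have failed. Fix $j\geq1$, and put $\tau=\tau_j\wedge\tau_*$ and $\Omega_t=\{U_t^j\le\omega,\ U_t^0\le\omega\}$.

\medskip\noindent\emph{Step 1: compositions stay close to $\eta_t$.}
By \eqref{eq:mean}, the normalised version of $\bar\Gamma_{t+1}^l$ is obtained from $\eta_t^l$ by multiplying the mass of each particle by a factor within $\theta$ of one, normalising, and applying $P_{t+1}$. Use Lemma~\ref{lem:contract} with no tilt, together with \eqref{eq:normalise}. When $U_{t+1}^l\le\omega$, this gives
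\[
\|\eta_{t+1}^l-\eta_{t+1}\|_{t+1}\le\rho\|\eta_t^l-\eta_t\|_t+C\theta+2\omega .
\]
Hence, for $0\le l\le k$,
\begin{equation}\label{eq:track}
\|\eta_t^l-\eta_t\|_t\le C\omega\qquad\text{whenever $U_s^l\le\omega$ for all $s\le t$.}
\end{equation}
Suppose that this holds for both $l$ and $0$. Since $\eta_t(1/r_t)=1$,
\begin{equation}\label{eq:py}
p_t^l=y_t^l\,\frac{\eta_t^l(1/r_t)}{\eta_t^0(1/r_t)}=y_t^l\{1+O(\omega)\}.
\end{equation}
Also $\pi_t^N(B_t)=\eta_t^0(\one_{B_t}/r_t)/\eta_t^0(1/r_t)$ and $\delta/\theta\le\omega$. Thus $\tilde\pi(B_t)=\pi_t(B_t)+O(\omega)$, and likewise for $B_t'$. It follows that
\begin{equation}\label{eq:beta}
\eta_t^l(\psi)=\beta_t+O(\omega).
\end{equation}

\medskip\noindent\emph{Step 2: the advantage of shelter.}
In this step and the next, work on $\{t<\tau\}$. Let $\chi_l$ be the indicator that island $l$ is sheltered. The total sheltered weight is $\bar p=\sum_{l\geq1}\chi_lp_t^l\le1-\alpha$. By \eqref{eq:mean},
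\begin{equation}\label{eq:step}
y_{t+1}^j=y_t^j\,\frac{1+\xi_tA_j}{1+\xi_tA_0}\cdot\frac{1+\zeta_{t+1}^j}{1+\zeta_{t+1}^0},
\end{equation}
where
\[
A_j=(\theta-\delta\chi_j)\,\eta_t^j(\psi),\qquad A_0=\theta\,\eta_t^0(\psi)-\delta\sum_{l\geq1}\chi_ly_t^l\eta_t^l(\psi),
\]
and extinct islands are omitted. At most $\omega k$ islands have failed, and every sheltered island has $y_t^l\le b^2p_t^l\le b^2/k$. So the failed islands contribute $O(\omega)$ to the last sum and to $\bar p$. Applying \eqref{eq:py} and \eqref{eq:beta} to the other islands, we find that the sum equals $\beta_t\bar p+O(\omega)$. With $e_t=\|\eta_t^j-\eta_t^0\|_t/\delta$, we obtain
\[
A_j-A_0=-\delta\beta_t(\chi_j-\bar p)+O(\omega\delta+\theta\delta e_t),\qquad A_j+A_0=2\theta\beta_t+O(\omega\theta).
\]
Let $\Lambda=\log(1+\xi_tA_0)-\log(1+\xi_tA_j)$. Since $|A_j|,|A_0|\le\theta$, we have $|\Lambda|\le C\delta(1+\theta e_t)$ and
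\[
\E[\Lambda\mid\F_t]=\frac12\log\frac{1-A_0^2}{1-A_j^2}=-\theta\delta\beta_t^2(\chi_j-\bar p)+O(\omega\theta\delta+\theta^2\delta e_t).
\]
Put $\gamma=\omega\theta/\delta$. Hoeffding's lemma gives
\begin{equation}\label{eq:coin}
\log\E[e^{\gamma\Lambda}\mid\F_t]\le-\omega\theta^2\beta_t^2(\chi_j-\bar p)+C\omega^2\theta^2+C\theta^3(1+e_t^2).
\end{equation}

\medskip\noindent\emph{Step 3: a Lyapunov function.}
Take $\varphi=\xi_t\theta\psi$ in Lemma~\ref{lem:contract}. For $l\in\{0,j\}$, the normalised version of $\bar\Gamma_{t+1}^l$ is within $C\delta$ of $(\Psi\eta_t^l)P_{t+1}$ in total variation, because $|\theta_i-\theta|\le\delta$. Put $\rho_1=(1+\rho)/2$ and $V_t=(U_t^j+U_t^0)/\delta$. On $\Omega_{t+1}$, the lemma and \eqref{eq:normalise} give $e_{t+1}\le\rho_1e_t+C+2V_{t+1}$. By convexity,
\begin{equation}\label{eq:e}
e_{t+1}^2\le\rho_1e_t^2+C(1+V_{t+1}^2).
\end{equation}
Define
\[
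G_t=(ky_t^j)^{-\gamma}\exp(\omega^2\theta^2e_t^2).
\]
We combine \eqref{eq:step} and \eqref{eq:e} with the inequalities $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, and with $\gamma\delta^2\le\omega^2\theta^2$. On $\Omega_{t+1}$ this yields
\[
\log\frac{G_{t+1}}{G_t}\le\gamma\Lambda-(1-\rho_1)\omega^2\theta^2e_t^2+\Big\{\gamma(\zeta_{t+1}^0-\zeta_{t+1}^j)+C\omega^2\theta^2(1+V_{t+1}^2)\Big\}.
\]
By Lemma~\ref{lem:noise}, $\E[\exp(zV_{t+1}^2)\mid\F_t,\xi_t]\le e^{Cz}$ for $0\le z\le c$. By the same lemma and H\"older's inequality, the exponential of the term in braces has conditional mean at most $\exp(C\omega^2\theta^2)$ given $\F_t$ and $\xi_t$. Now average over $\xi_t$, using \eqref{eq:coin} and $\theta\le\omega^3$:
\begin{equation}\label{eq:lyap}
\E[G_{t+1}\one_{\Omega_{t+1}}\mid\F_t]\le G_t\exp\big\{-\omega\theta^2\beta_t^2(\chi_j-\bar p)+C\omega^2\theta^2-c\,\omega^2\theta^2e_t^2\big\}.
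\end{equation}

On $\Omega_0$ we have $ky_0^j\ge(1-\delta^2)(1-\omega)/(1+\omega)$, so by \eqref{eq:py} island $j$ is not sheltered at time $0$. If it is sheltered at time $t$, then $t\ge1$ and the exponent in \eqref{eq:lyap} is at most $\omega\theta^2(C\omega-\alpha\beta^2)\le0$.

If it is not sheltered, then $ky_t^j\ge1-4\alpha/3$ by \eqref{eq:py}, and the exponent is at most $C\theta^2-c\,\omega^2\theta^2e_t^2$. This can be positive only when $\omega^2\theta^2e_t^2\le C$, in which case $G_t\le C(1-4\alpha/3)^{-\gamma}$. In all cases, therefore,
\begin{equation}\label{eq:drift}
\E[G_{t+1}\one_{\Omega_{t+1}}\mid\F_t]\le G_t+C\theta^2(1-4\alpha/3)^{-\gamma}\qquad\text{on }\{t<\tau\}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
On $\Omega_0$ we have $e_0\le2V_0$, so $\E[G_0\one_{\Omega_0}]\le C(1-4\alpha/3)^{-\gamma}$. The event $\Omega_t$ holds whenever $t<\tau$. Summing \eqref{eq:drift} thus gives
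\[
\E[G_{T\wedge\tau}\one_{\Omega_{T\wedge\tau}}]\le C(1+\theta^2T)(1-4\alpha/3)^{-\gamma}.
\]
Suppose that $\tau_j\le T\wedge\tau_*$ and that $\Omega_{\tau}$ holds. Then $kp_\tau^j<1-2\alpha$, and \eqref{eq:py} is still valid at time $\tau$, so $G_\tau\ge(1-5\alpha/3)^{-\gamma}$. By Markov's inequality, and by Lemma~\ref{lem:noise} for the failure of $\Omega_\tau$,
\[
\Prob[\tau_j\le T\wedge\tau_*]\le q:=C(1+\theta^2T)e^{-\alpha\gamma/3}+C(T+1)e^{-c\omega^2m}.
\]
Lemma~\ref{lem:noise} also gives $\Prob[\tau_0\le T]\le q$. If $\tau_*\le T<\tau_0$, then more than $\omega k$ islands $l$ have $\tau_l\le T\wedge\tau_*$. By Markov's inequality this has probability at most $q/\omega$. Hence $\Prob[\tau_j\le T]\le(2+1/\omega)q$.

Finally, $\gamma=\omega\theta\sqrt m$, and $T+1\le m(1+\theta^2T)$ because $\theta^2m\ge1$. So $q\le C'(1+\theta^2T)e^{-c'\theta\sqrt m}$, as required.
\end{proof}

\section{Applications}

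\subsection{Time to a common ancestor and stochastic roundings}

Recall that $\mathsf T_1$ is the first generation that descends from a single initial particle.

\begin{corollary}\label{cor:time}
Assume (A1)--(A3). If $\sigma\in[0,1]$ and $\sigma\sqrt N\ge C$, then
\[
Ne^{c\sigma\sqrt N}\le\sup_{\mathcal R_N(\sigma)}\E[\mathsf T_1]\le Ne^{C\sigma\sqrt N}.
\]
In particular, the supremum over all valid schemes is $\exp\{\Theta(\sqrt N)\}$.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:count}. For the lower bound, apply Proposition~\ref{prop:survive} with $k=2$, $\alpha=1/4$ and $\theta=\omega^3\sigma$. With probability at least $1/2$, both islands survive for $\lfloor\theta^{-2}e^{c'\theta\sqrt m/2}\rfloor\geq 2Ne^{c\sigma\sqrt N}$ generations.
\end{proof}

For example, take $\sigma=(\log N)^2/\sqrt N$. The filter then has mean square error $O(N^{-1}\log^4N)$ uniformly in time, while the mean time to a common ancestor can exceed every power of $N$.

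Following \citet{bjjk}, call a valid scheme a \emph{stochastic rounding} if $\nu_t^{(i)}$ is always $\lfloor Nw_t^{(i)}\rfloor$ or $\lceil Nw_t^{(i)}\rceil$. Such a scheme has no freedom where $Nw_t^{(i)}$ is an integer, which explains the next condition.

\medskip\noindent\textbf{(A4)} There is $\kappa>0$ such that $\bar g_t(x)$ is at distance at least $\kappa$ from the integers, for all $t\geq1$ and $x\in B_t\cup B_t'$.

\begin{corollary}\label{cor:rounding}
Under (A1)--(A4), the lower bounds in Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:time} are attained by stochastic roundings which list their offspring in uniformly random order.
\end{corollary}

\begin{proof}
Pivotal rounding is a stochastic rounding, so only Algorithm~\ref{alg:shelter} needs attention. Modify it by setting $\psi=0$ whenever either value of the sign would put some $W^{(i)}$ outside $[\lfloor Nw_t^{(i)}\rfloor,\lceil Nw_t^{(i)}\rceil]$. The result is a stochastic rounding in $\mathcal R_N(\theta)$, and neither Lemma~\ref{lem:noise} nor \eqref{eq:track} is affected. Since $\eta_t(1/h_t)=1$, for $t<\tau_0$ we have
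\[
Nw_t^{(i)}=\bar g_t(X_t^{(i)})\,\frac{\eta_t^0(1/h_t)}{\eta_t^0(1/r_t)}=\bar g_t(X_t^{(i)})+O(\omega),
\]
and the same estimate holds for $W^{(i)}$. If $\omega$ is small compared with $\kappa$, the modification is never triggered before $\tau_0$. The proof of Proposition~\ref{prop:survive} is then unchanged.
\end{proof}

\begin{remark}
Given the weights, the expected one-step pair merger rate is the same for all stochastic roundings \citep[Remark 2]{bjjk}. It does not determine the time scale, even in order of magnitude. Under (A1)--(A4), one stochastic rounding has $\E[\mathsf T_1]\le CN$, and for large $N$ another has $\E[\mathsf T_1]\ge e^{c\sqrt N}$.
\end{remark}

\begin{remark}\label{rem:example}
Consider a hidden chain on $\{0,1\}$ which flips with probability $p$ and is observed with error probability $e$, where $0<e<p<1/2$. The ratio of the two values of $r_t$ is at most $(1-p)/p$, while that of $g_t$ is $(1-e)/e$, which is larger. So $|h_t(1)-h_t(0)|$ is bounded below, and hence so is
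\[
|r_t(1)-r_t(0)|=(1-2p)|h_{t+1}(1)-h_{t+1}(0)| .
\]
Thus (A1)--(A3) hold for every data sequence, with $B_t=\{1\}$ and $B_t'=\{0\}$. If $e\ge1/3$, the two values of $\bar g_t$ stay in compact subsets of $(0,1)$ and $(1,2)$ for $t\ge1$, so (A4) holds too.
\end{remark}

\subsection{The longest horizon for smoothing}

For $s\le t$, let $\pi_{s|t}$ be the time-$s$ marginal of the path law proportional to $\mu(dx_0)g_0(x_0)\prod_{n=1}^tK_n(x_{n-1},dx_n)g_n(x_n)$. Its usual estimator is $\pi_{s|t}^N=\sum_iw_t^{(i)}\delta_{X_{t,s}^{(i)}}$, where $X_{t,s}^{(i)}$ is the position at time $s$ of the ancestor of particle $i$ at time $t$. The best achievable error up to time $T$ is
\[
\mathcal E(N,T)=\inf_{\text{valid schemes}}\ \sup_{s\le t\le T}\ \sup_{|f|\le1}\E\big[\{\pi_{s|t}^N(f)-\pi_{s|t}(f)\}^2\big].
\]

\begin{corollary}\label{cor:smooth}
Assume (A1)--(A3), and let $\mu$ be non-atomic. For any sequence $T_N\geq1$, we have $\mathcal E(N,T_N)\to0$ if and only if $\log T_N=o(\sqrt N)$.
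\end{corollary}

\begin{proof}
Partition the space into $n$ cells $J$ of equal $\mu$-measure. Each has $\pi_{0|T}(J)\le b/n$, and at most $L_T$ of them are charged by $\pi_{0|T}^N$. Let $f$ take independent fair signs on the cells. The mean square error, averaged over these signs, is
\[
\E\sum_J\{\pi_{0|T}^N(J)-\pi_{0|T}(J)\}^2\ge\E[1/L_T]-2b/n .
\]
Let $n\to\infty$, and apply Jensen's inequality and Theorem~\ref{thm:main}(i) with $\sigma=1$. This gives
\[
\mathcal E(N,T)\ge c\min\{1,N^{-1}\log^2(2+T)\},
\]
which proves necessity. Sufficiency is proved in Appendix~\ref{app:smooth}, using Algorithm~\ref{alg:shelter}.
\end{proof}

\subsection{Conditional sequential Monte Carlo and the likelihood}

Draw the particle system from the law $(\hat Z_T/Z_T)\Prob$, and select one ancestral path according to the weights $w_T^{(1:N)}$. For a valid scheme, the selected path has the target path law. Conditional SMC draws the system from its conditional law given that path, and the particle Gibbs sampler then selects a path afresh \citep{adh}; see \citet{finke} for implementations with general resampling. We consider this sampler without backward or ancestor sampling.

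\begin{corollary}\label{cor:csmc}
Assume (A1) and (A2). For every valid scheme, $N\ge2$ and $T\ge1$,
\begin{equation}\label{eq:price}
\E\Big[\frac{\hat Z_T}{Z_T}\exp\Big\{\frac{cT(L_T-1)}N\Big\}\Big]\le C .
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $\E[\log(\hat Z_T/Z_T)]\le C-cT\,\E[L_T-1]/N$;
\item[(ii)] at stationarity, a particle Gibbs step changes the state at time $0$ with probability at most $Ce^{-cT/N}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:count}, for $z>0$,
\[
\Prob^*[T(L_T-1)/N\ge z]=\Prob^*\big[L_T>\lceil zN/T\rceil\big]\le3e^{-cz}.
\]
Since $\hat Z_T/Z_T\le bS_T$, this gives \eqref{eq:price}. Part (i) follows by Jensen's inequality. At stationarity, the old and new paths are ancestral paths of a single system with law $(\hat Z_T/Z_T)\Prob$. They can differ at time $0$ only if $L_T\ge2$, so (ii) follows from \eqref{eq:price} by Markov's inequality.
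\end{proof}

A long-lived genealogy is therefore possible essentially only on runs that underestimate the likelihood. Conditional SMC discounts precisely those runs.

\appendix

\section{Reproductive values and verification of the assumptions}\label{app:model}

Put $r_{t,T}=(Z_t/Z_T)Q_{t+1}\cdots Q_T1$. Then $\pi_t(r_{t,T})=1$, and (A1) gives $r_{t,T}(x)\le\varepsilon^{-2}r_{t,T}(x')$. Hence $\varepsilon^2\le r_{t,T}\le\varepsilon^{-2}$. Each Markov kernel
\[
P_s^T(x,dx')=K_s(x,dx')\,\bar g_s(x')\,r_{s,T}(x')/r_{s-1,T}(x)
\]
dominates $\varepsilon^2$ times a probability measure that does not depend on $x$. It therefore contracts oscillations by the factor $\rho^2$. For $T'>T$, the function
\[
r_{t,T'}/r_{t,T}=P_{t+1}^T\cdots P_T^Tr_{T,T'}
\]
has oscillation at most $\varepsilon^{-2}\rho^{2(T-t)}$, and it has mean one under $r_{t,T}\pi_t$. So $r_{t,T}$ converges uniformly as $T\to\infty$, and \eqref{eq:basic} follows in the limit. The bounds on $\bar g_t$ and $h_t$ follow from $1/a\le Z_t/Z_{t-1}\le a$.

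\begin{lemma}\label{lem:filter}
Under (A1), every scheme in $\mathcal R_N(\sigma)$ satisfies $\E[\{\pi_t^N(f)-\pi_t(f)\}^2]\le C(\sigma^2+1/N)$ for all $t$ and $|f|\le1$.
\end{lemma}

\begin{proof}
This is the usual telescoping argument \citep{delmoral}. With $\eta_t^0$ as in Section~\ref{sec:proof} and $\eta_{-1}^0P_0:=\eta_0$,
\[
\eta_t^0(f)-\eta_t(f)=\sum_{s=0}^t(\eta_s^0-\eta_{s-1}^0P_s)(f_s),\qquad f_s=P_{s+1}\cdots P_tf .
\]
Multiply the $s$th term by $N^{-1}\sum_ih_s(X_s^{(i)})\ge1/b$. The product is centred given the past, with variance at most $C(\sigma^2+1/N)\osc(f_s)^2$. Sum the $L^2$ norms using \eqref{eq:basic}, and note that $\pi_t^N(f)=\eta_t^0(f/r_t)/\eta_t^0(1/r_t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Each $r_t$ is a multiple of $r=r_0$, and each $h_t$ is a multiple of $gr$, with factors bounded above and below. Also $K(gr)$ is a multiple of $r$. If $gr$ were almost everywhere constant, then $r$ and hence $g$ would be too. So (A2) holds.

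If $Kg$ is almost everywhere constant, apply Theorem~\ref{thm:main}(iii). Otherwise $r$ is not almost everywhere constant, and there are $z<z'$ such that $B=\{r\ge z'\}$ and $B'=\{r\le z\}$ have positive $\lambda$-measure. For $t\ge1$ we have $\pi_t\ge\varepsilon a^{-2}\lambda$, so
\[
\beta_t=\pi_t(B)\pi_t(B')\{\pi_t(r_t\mid B)-\pi_t(r_t\mid B')\}
\]
is bounded below by a positive constant. Thus (A3) holds, and Theorem~\ref{thm:main} applies with $\sigma=1$.
\end{proof}

\section{Pivotal rounding}\label{app:pivotal}

This procedure is due to \citet{deville} and \citet{srinivasan}, and was brought to SMC by \citet{gcw}. Let $W\in[0,\infty)^N$ have sum $N$. While some coordinate is not an integer, take the first two such coordinates, add $\Delta$ to one, and subtract $\Delta$ from the other. Here $\Delta$ has mean zero and takes two values: the positive and the negative number nearest to zero that make one of the two coordinates an integer. After at most $N$ steps we reach an integer vector $\nu$ with sum $N$, mean $W$, and $\nu_i\in\{\lfloor W_i\rfloor,\lceil W_i\rceil\}$. We include the short proof of the known properties that we use.

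\begin{lemma}\label{lem:pivotal}
Distinct coordinates of $\nu$ have non-positive covariance. If $f_1,\dots,f_N$ are all non-negative or all non-positive, then
\[
\E\exp\Big\{\sum_if_i(\nu_i-W_i)\Big\}\le\exp\Big\{\sum_if_i^2/8\Big\}.
\]
For arbitrary real $f_i$, we have $\Var[\sum_if_i\nu_i]\le\sum_if_i^2/2$.
\end{lemma}

\begin{proof}
Let $z_i\in[0,1]$ be the current $i$th coordinate minus $\lfloor W_i\rfloor$. The functions $z_iz_j$, for $i\neq j$, and $\prod_i\{1+(e^{f_i}-1)z_i\}$ are concave along every direction in which the procedure moves. So their expectations never increase. The first gives the covariance bound. The second equals $\exp(\sum_if_iz_i)$ at termination, and Hoeffding's lemma bounds its initial value. For the variance, split $f$ into its positive and negative parts.
\end{proof}

\section{Conditional independence of islands and consistency of smoothing}\label{app:smooth}

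We prove sufficiency in Corollary~\ref{cor:smooth}. Fix $\alpha\in(0,1/4]$ and integers $k,\ell\geq1$. Choose $\theta_N\to0$ with $\theta_N\sqrt N/\log(2+T_N)\to\infty$, and run Algorithm~\ref{alg:shelter}. By Proposition~\ref{prop:survive}, the event
\[
\Omega=\{kp_t^j\ge1-2\alpha\text{ for all $1\le j\le k$ and }t\le T_N\}
\]
has probability tending to one. Write $\pi_{s|t}^N(f)=\sum_jp_t^j\hat f_{s,t}^j$, where $\hat f_{s,t}^j$ is the weighted mean of $f(X_{t,s}^{(i)})$ over island $j$, taken to be zero if the island is extinct. All $o(1)$ terms below are uniform over $s\le t\le T_N$ and $|f|\le1$.

\medskip\noindent\emph{Short lags.}
Let $Y$ be the Markov chain with kernels $P_n$ and marginals $\eta_n$. Then $\E[f(Y_s)/r_t(Y_t)]=\pi_{s|t}(f)$ and $\E[1/r_t(Y_t)]=1$. By \eqref{eq:basic},
\begin{equation}\label{eq:lag}
|\pi_{s|t}(f)-\eta_s(f)|\le C\rho^{2(t-s)} .
\end{equation}
Suppose that $t\le s+\ell$, and put $s_0=\max(s-\ell,0)$. Let $\Pi_n$ be the normalised, $h_n$-weighted empirical measure of the ancestral paths of island $j$ over $[s_0,n]$, defined arbitrarily after extinction. Formula \eqref{eq:mean} and the decomposition in the proof of Lemma~\ref{lem:noise} apply equally to a bounded function $F$ of the path. On $\{kp_n^j\ge1/2\}$ they give
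\[
\E\big[\,|\Pi_{n+1}(F)-(\Pi_n\otimes P_{n+1})(F)|\bigm|\F_n\big]\le C(\theta_N+\delta)\sup|F| .
\]
Telescope over at most $2\ell$ steps. Up to $o(1)$ in $L^1$, $\Pi_t(F)$ is the mean of $F$ for the chain with kernels $P_n$ started from $\eta_{s_0}^j$ at time $s_0$.

If $F$ depends only on the coordinates $s$ and $t$, we may replace that initial law by $\eta_{s_0}$. The cost is $C\rho^{2\ell}\sup|F|$ if $s_0=s-\ell$, and $o(1)$ in $L^1$ if $s_0=0$. Since $\hat f_{s,t}^j$ is the ratio of the $\Pi_t$-means of $f(x_s)/r_t(x_t)$ and $1/r_t(x_t)$, we conclude that
\begin{equation}\label{eq:short}
\E|\hat f_{s,t}^j-\pi_{s|t}(f)|\le C\rho^{2\ell}+o(1),\qquad s\le t\le s+\ell .
\end{equation}

\medskip\noindent\emph{Long lags.}
As in \citet{kjjs24}, we condition on the positions. Let $\mathcal H$ be generated by all positions, island labels and offspring counts up to time $T_N$, and let $q_n\in[\varepsilon,1/\varepsilon]$ be the density of $K_n$ with respect to $\lambda$. In Algorithm~\ref{alg:shelter}, the law of the counts depends only on the current positions and labels, and the assignment given the counts is uniform. Given $\mathcal H$, the law of the parental indices is therefore proportional to
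\[
\prod_n\prod_iq_{n+1}\big(X_n^{(a_n^{(i)})},X_{n+1}^{(i)}\big)
\]
on the assignments that respect the counts and labels. Both the product and the constraints factorise over generations and islands. So the islands are conditionally independent, and each lineage is conditionally a Markov chain backwards in time.

Exchanging the parents of two particles in the same island respects the constraints, and multiplies the product by at least $\varepsilon^4$. Any two rows of the backward transition matrix within an island are thus at total variation distance at most $1-\varepsilon^4$. It follows that $\E[f(X_{s+\ell,s}^{(i)})\mid\mathcal H]$ varies by at most $2(1-\varepsilon^4)^\ell$ over $i\in I_{s+\ell}^j$. On $\Omega$, for every $t\ge s+\ell$, the quantity $\E[\hat f_{s,t}^j\mid\mathcal H]$ is an average of these values. Combining this with \eqref{eq:lag}, \eqref{eq:short} and $\rho^2\le1-\varepsilon^4$, we obtain for all $s\le t\le T_N$
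\[
\E\big|\E[\hat f_{s,t}^j\mid\mathcal H]-\pi_{s|t}(f)\big|\le C(1-\varepsilon^4)^\ell+o(1).
\]
Conditional independence gives, on $\Omega$,
\[
\Var[\pi_{s|t}^N(f)\mid\mathcal H]\le\sum_j(p_t^j)^2\le\max_jp_t^j\le2\alpha+1/k .
\]
Therefore
\[
\limsup_{N\to\infty}\mathcal E(N,T_N)\le2\alpha+1/k+Ck(1-\varepsilon^4)^\ell .
\]
Let $\ell\to\infty$, and then let $k\to\infty$ and $\alpha\to0$. \qed

\end{document}
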